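\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\PSD}{\mathit{PSD}_{n,2d}}
\newcommand{\SOS}{\mathit{SOS}_{n,2d}}
\newcommand{\SSOS}{\mathit{SSOS}_{n,2d}}
\newcommand{\DSOS}{\mathit{DSOS}_{n,2d}}
\newcommand{\SDSOS}{\mathit{SDSOS}_{n,2d}}
\newcommand{\FW}{\mathit{FW}}
\DeclareMathOperator{\sxdeg}{sxdeg}

\title{\bf Sparse sums of squares need large semidefinite blocks:\\ The gap between SSOS and SOS optimization}
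\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For polynomials with correlative sparsity, the cone of sparse sums of squares (SSOS) lies between the DSOS/SDSOS cones and the cone of all sums of squares (SOS) with the same sparsity. We show that no method based on small semidefinite blocks can close the last gap. Fix a degree $2d\ge4$ and consider connected sparsity graphs with $n$ vertices and bounded vertex degree. The least block order needed to represent a cone of non-negative polynomials containing every sparse SOS polynomial is $\Theta(n^d)$, however many blocks are allowed. This is the order of the dense Gram matrix. It is needed even for a path, where the SSOS blocks have order $\binom{d+2}{2}$. For arbitrary connected graphs we prove the lower bound $n+1$. We also determine the graphs for which the SSOS and sparse SOS cones coincide.
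\end{abstract}

\section{Introduction}

Many questions about polynomial dynamical systems, including the search for Lyapunov functions~\cite{PP}, lead to optimization problems with polynomial inequality constraints. The usual remedy for the hardness of such constraints is to ask for a sum of squares (SOS), which gives a semidefinite program~\cite{Parrilo,Lasserre}. In $n$ variables and degree $2d$ this program has a block of order $\binom{n+d}{d}$, and that order limits the problems one can solve.

Cheaper certificates use many small blocks. The DSOS and SDSOS cones of Ahmadi and Majumdar~\cite{AM} use blocks of order one and two. When the couplings between variables are described by a graph with edge set $\E$, the sparse SOS (SSOS) certificates of Waki \textit{et al.}~\cite{Waki} use one block for each maximal clique. Zheng, Fantuzzi and Papachristodoulou~\cite[Proposition~1]{ZFP} compared these cones for chordal graphs and obtained
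\begin{equation}\label{E:chain}
\DSOS(\E)\subset\SDSOS(\E)\subset\SSOS(\E)\subseteq\SOS(\E).
\end{equation}
The last inclusion can be strict~\cite[Example~3.5]{ND}, \cite[Example~4.2]{Survey}, and clique decompositions of polynomial matrices fail in a similar way~\cite[Proposition~2.1]{ZF}. Later work recovers clique decompositions by adding denominators~\cite{MML,ZF}, characterizes tightness of the sparse hierarchy~\cite{NQTZ}, and enlarges the SDSOS cone to sums of squares of $k$-term polynomials~\cite{GKS,GR}.

Strictness only shows that one particular choice of blocks is conservative. Could another choice describe $\SOS(\E)$ exactly, or at least contain it? Building on Fawzi~\cite{Fawzi}, Averkov~\cite{Averkov} proved that the dense SOS cone needs blocks of order $\binom{n+d}{d}$; see also~\cite{Saunderson}. Applied to a largest clique, of size $m$, this gives the lower bound $\binom{m+d}{d}$ for $\SOS(\E)$. It is the best earlier bound we know of, and it equals the block order that SSOS already uses. Moreover, the underlying neighborliness criterion cannot give a bound above the dimension of the cone, which is $O(n)$ for a path when $d$ is fixed. The $n^{\Omega(d)}$ bounds of Lauria and Nordstr\"om~\cite{LN} concern a different quantity, the total size of SOS refutations of Boolean formulas.

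In this paper we replace strictness of the last inclusion in~\eqref{E:chain} by a separation from all cones with small blocks. For fixed $d\ge2$ and graphs of bounded vertex degree, the least block order that captures $\SOS(\E)$ is $\Theta(c^d)$, where $c$ is the size of the largest \emph{connected component}. Small cliques therefore save at most a constant factor. For a path the lower bound is $\lfloor (n-2d)/(d+2)\rfloor^d$, and for every graph it is at least $c+1$. We also show that $\SSOS(\E)=\SOS(\E)$ exactly for disjoint unions of complete graphs. For all other graphs, the middle inclusion in~\eqref{E:chain} fails once binomial squares are replaced by trinomial squares.

Section~\ref{S:prelim} fixes the notation. Section~\ref{S:revisit} reduces arbitrary semidefinite representations to sums of squares with few terms, and settles the case of equality. Section~\ref{S:main} states the main theorem and proves the bound for general graphs. The bounds of order $n^d$ are proved in Section~\ref{S:product}, and Section~\ref{S:end} concludes.

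\section{Preliminaries}\label{S:prelim}

\subsection{Correlatively sparse polynomials}

Let $\PSD$ and $\SOS$ be the cones of non-negative and of SOS polynomials of degree at most $2d$ in $x_1,\dots,x_n$. Both are closed. Let $\FW_k\subseteq\SOS$ consist of the sums of squares of polynomials with at most $k$ terms each. Then $\FW_2=\SDSOS$~\cite{AM}.

Let $\G$ be a graph on $\{1,\dots,n\}$ with edge set $\E$. We do not assume that it is chordal. A polynomial of degree at most $2d$ is \emph{sparse} if the variables of each of its monomials form a clique. In particular, affine polynomials, univariate polynomials, and polynomials in the two variables of an edge are sparse when their degree is at most $2d$. We write $\SOS(\E)$ and $\FW_k(\E)$ for the sparse members of $\SOS$ and $\FW_k$. The cone $\SSOS(\E)$ consists of sums of members of $\SOS$, each involving only the variables of a clique. For chordal graphs this agrees with the definition in~\cite{ZFP}, by Theorem~2 there.

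The sparse polynomial $\Theta=1+\sum_i x_i^{2d}$ is an interior point of $\SOS$. Indeed, Hurwitz's SOS form of the arithmetic--geometric mean inequality~\cite{Hurwitz} shows that $\Theta-x^{2\alpha}$ is SOS whenever $|\alpha|\le d$. Averaging over $\alpha$ gives a positive definite Gram matrix for $\Theta$.

\subsection{Semidefinite representations}

The \emph{semidefinite extension degree} $\sxdeg\K$ of a convex set~\cite{Averkov} is the least $k$ such that $\K=\pi(S\cap H)$, where $S$ is a finite product of cones of positive semidefinite matrices of order at most $k$, $H$ is an affine space, and $\pi$ is linear. It is infinite if there is no such representation. The number of blocks is unrestricted. We will compare it with
\[
\kappa_d(\E):=\min\{k:\ \SOS(\E)\subseteq \FW_k\}.
\]

\section{Revisiting small-block certificates}\label{S:revisit}

Our first result says that general semidefinite representations have no advantage over squares with few terms when the goal is to capture $\SOS(\E)$. The proof starts from the factorization of Gouveia, Parrilo and Thomas~\cite{GPT}, in the semialgebraic form of~\cite{FawziSep} and~\cite[Remark~2.12]{ScheidererSOC}. The idea of rescaling around a generic point comes from Scheiderer~\cite{Scheiderer}. We rescale each coordinate at a different rate, so that the blocks become monomial in the limit.

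\begin{theorem}\label{T:universal}
If $\SOS(\E)\subseteq\K\subseteq\PSD$, then $\sxdeg\K\ge\kappa_d(\E)$. Equality holds for $\K=\SOS(\E)$.
\end{theorem}

\begin{proof}
The cone $\FW_k(\E)$ has a representation with one block for each set of $k$ monomials. It equals $\SOS(\E)$ for $k=\kappa_d(\E)$, so only the lower bound needs proof.

Let $\K=\pi(S\cap H)$ with blocks of order at most $k$. A face of $S$ is again a product of such cones, so we may assume that $H$ meets the interior of $S$. For each $x\in\R^n$ the function $Q\mapsto\pi(Q)(x)$ is non-negative on $S\cap H$. Strong duality gives matrices $A_j(x)\succeq0$ and a number $b(x)\ge0$ with
\[
\pi(Q)(x)=b(x)+\sum_j\langle A_j(x),Q_j\rangle\qquad\text{for all }Q\in H.
\]
These can be chosen as semialgebraic functions of $x$. Consider the span of $\sqrt b$ and, for each column of each $A_j^{1/2}$, the span of its entries. These are finitely many spaces $U$ of semialgebraic functions, each of dimension at most $k$. Every member of $\K$ is a sum of squares of functions that each lie in one of them. Semialgebraic functions are analytic off a nowhere dense set~\cite{BCR}, so all these functions are analytic near some point $a$.

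Choose positive weights $\omega_1,\dots,\omega_n$ that are linearly independent over $\mathbb{Q}$, and put $D_\varepsilon=\operatorname{diag}(\varepsilon^{\omega_i})$. A nonzero Taylor series at $a$ has a unique exponent $\alpha$ of least weight $\omega^\tr\alpha$. By Gaussian elimination, the germs of $U$ at $a$ have a basis $(u_i)$ with distinct least exponents $\alpha^{(i)}$, each with coefficient one. As $\varepsilon\downarrow0$, the vector
\[
v_{U,\varepsilon}(y):=\big(\varepsilon^{-\omega^\tr\alpha^{(i)}}u_i(a+D_\varepsilon y)\big)_i
\]
converges uniformly on $[-1,1]^n$ to the vector $v_U(y)=(y^{\alpha^{(i)}})_i$ of at most $k$ distinct monomials.

Take $p\in\SOS(\E)$. Translations and diagonal scalings preserve sparsity, so $p(D_\varepsilon^{-1}(x-a))\in\K$. Hence, for small $\varepsilon$, there are $Q_{U,\varepsilon}\succeq0$ with
\[
p(y)=\sum_U v_{U,\varepsilon}(y)^\tr Q_{U,\varepsilon}\,v_{U,\varepsilon}(y)\qquad\text{on }[-1,1]^n.
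\]
Integrate over the cube. The matrices $\int v_{U,\varepsilon}v_{U,\varepsilon}^\tr$ have positive definite limits, so the $Q_{U,\varepsilon}$ stay bounded. Along a subsequence we obtain $p=\sum_Uv_U^\tr Q_Uv_U$ with $Q_U\succeq0$. This is a sum of squares of polynomials with at most $k$ terms. Their degrees are at most $d$, because leading forms of squares cannot cancel.
\end{proof}

Next we record the one kind of sparsity that can be exploited without loss.

\begin{proposition}\label{P:equal}
Every $p\in\SOS(\E)$ is a sum of SOS polynomials, each in the variables of one connected component of $\G$. For $d\ge2$ the following are equivalent:
\begin{enumerate}
\item[(a)] every component of $\G$ is complete;
\item[(b)] $\SSOS(\E)=\SOS(\E)$;
\item[(c)] $\FW_3(\E)\subseteq\SSOS(\E)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the standard product of moment functionals. Let $p_1(y)+p_2(z)$ be SOS, with $y$ and $z$ disjoint sets of variables. Let $L_1,L_2$ be linear functionals on polynomials of degree at most $2d$ in $y$ and in $z$, non-negative on squares, with $L_i(1)=1$. The functional $y^\alpha z^\beta\mapsto L_1(y^\alpha)L_2(z^\beta)$ is non-negative on squares, since its moment matrix is a principal submatrix of a Kronecker product. So $L_1(p_1)+L_2(p_2)\ge0$. With $\gamma=\inf_{L_1}L_1(p_1)$, which is finite, we get $L_1(p_1-\gamma)\ge0$ and $L_2(p_2+\gamma)\ge0$. These inequalities extend to functionals with $L_i(1)=0$, by adding a small multiple of a point evaluation. Duality shows that $p_1-\gamma$ and $p_2+\gamma$ are SOS. Induction gives the first claim, and with it (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is immediate.

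If (a) fails, we may assume that $\{1,2\}$ and $\{2,3\}$ are edges and $\{1,3\}$ is not. We use an obstruction of the same kind as in~\cite[Example~2.2]{ZF}. The polynomial
\[
p=(1+x_1+x_2x_3)^2+(x_1x_2-x_3)^2=(1+x_2^2)(x_1^2+x_3^2)+2x_1+2x_2x_3+1
\]
lies in $\FW_3(\E)$. Suppose it is SSOS, and set all other variables to zero. Then there is a polynomial $q(x_2)$ for which
\[
(1+x_2^2)x_1^2+2x_1+q\qquad\text{and}\qquad(1+x_2^2)x_3^2+2x_2x_3+1-q
\]
are non-negative. Minimizing over $x_1$ and $x_3$ forces $q=1/(1+x_2^2)$, a contradiction.
\end{proof}

Proposition~1 of~\cite{ZFP} lists complete graphs and $d=1$ as the only cases of equality. Disjoint unions of complete graphs must be added to that list.

\section{Relating block order to the sparsity graph}\label{S:main}

We can now state the main result. The path and the tree in it need not be induced subgraphs.

\begin{theorem}\label{T:main}
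Let $d\ge2$, and let $c$ be the size of the largest connected component of $\G$. Then $\sxdeg\SOS(\E)\le\binom{c+d}{d}$. Conversely, every convex set $\K$ with $\SOS(\E)\subseteq\K\subseteq\PSD$ satisfies the following bounds.
\begin{enumerate}
\item[(i)] $\sxdeg\K\ge c+1$.
\item[(ii)] If $\G$ contains a path with $\ell\ge2d$ vertices, then
\[
\sxdeg\K\ge\Big\lfloor\frac{\ell-2d}{d+2}\Big\rfloor^d.
\]
\item[(iii)] If $\G$ contains a tree with $\ell$ vertices, all of degree at most $\Delta$, where $\Delta\ge2$, then
\[
\sxdeg\K\ge\Big(\frac{\ell}{(2\Delta)^{4d}}\Big)^d.
\]
\end{enumerate}
In particular, $\sxdeg\SOS(\E)=\Theta(c^d)$ for fixed $d$ and graphs of bounded vertex degree.
\end{theorem}

Table~\ref{Tab} compares this with the other cones. Taking sums of cones does not increase the largest block order, so the theorem also applies to any finite combination of small-block certificates.

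\begin{table}[ht]
\centering
\caption{Least block order for a connected graph of bounded vertex degree with $n$ vertices and largest clique of size $m$, for fixed $d\ge2$.}\label{Tab}
\begin{tabular}{lcc}
\toprule
Cone & Least block order & Source\\
\midrule
$\SDSOS(\E)$ & at most $2$ & \cite{AM}\\
$\SSOS(\E)$ & $\binom{m+d}{d}$ & \cite{Waki,Averkov}\\
$\SOS(\E)$ & $\Theta(n^d)$ & Theorem~\ref{T:main}\\
$\SOS$ & $\binom{n+d}{d}$ & \cite{Averkov}\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Consider quartics whose graph is a path with $1000$ vertices. They form a space of dimension $9995$. SSOS uses blocks of order $6$, and the dense Gram matrix has order $501\,501$. Every exact representation of $\SOS(\E)$ has a block of order at least $249^2=62\,001$. If the degree grows, the separation becomes exponential: on a path with $4d+4$ vertices, blocks of order at least $2^d$ are needed, against $\binom{d+2}{2}$ for SSOS.
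\end{example}

The upper bound in Theorem~\ref{T:main} follows from Proposition~\ref{P:equal}. By Theorem~\ref{T:universal}, it remains to prove (i)--(iii) with $\kappa_d(\E)$ in place of $\sxdeg\K$. We assume $d\ge2$ from now on.

\subsection{Reduction to interpolation}

Let $X\subset\R^n$ be a finite set containing $0$. A linear functional $L$ on polynomials of degree at most $2d$ is \emph{admissible} if it is non-negative on $\SOS$ and annihilates every sparse polynomial that vanishes on $X$. A polynomial $h$ \emph{isolates the origin} if $h(0)>0$ and $h=0$ on $X\setminus\{0\}$.

\begin{lemma}\label{L:interp}
Suppose that a sparse polynomial $f$ isolates the origin and that $L(f)\ge0$ for all admissible $L$. Then the origin is isolated by a polynomial of degree at most $d$ with at most $\kappa_d(\E)$ terms.
\end{lemma}

\begin{proof}
Suppose not. On each span of $\kappa_d(\E)$ monomials of degree at most $d$, evaluation at $0$ is then a linear combination of the evaluations on $X\setminus\{0\}$. There are finitely many such spans. So, for large $C$, the functional
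\[
p\mapsto C\sum_{\xi\in X\setminus\{0\}}p(\xi)-p(0)
\]
is non-negative on $\FW_{\kappa_d(\E)}\supseteq\SOS(\E)$. The space of sparse polynomials contains an interior point of $\SOS$. By the Hahn--Banach theorem, the restriction of the functional to this space extends to a functional $L$ that is non-negative on $\SOS$. This $L$ is admissible, but $L(f)=-f(0)<0$.
\end{proof}

\subsection{Relations of an admissible functional}

Fix an admissible $L$, and let $\N$ be the set of $h$ with $\deg h\le d$ and $L(h^2)=0$. By the Cauchy--Schwarz inequality, $\N$ is a linear space, and $L(hq)=0$ whenever $h\in\N$ and $\deg q\le d$.

A \emph{relation} is a polynomial $\rho$ that vanishes on $X$ and satisfies $L(\rho q)=0$ whenever $\deg(\rho q)\le2d$. We write $p\equiv p'$ if $p-p'$ is a sum of such products $\rho q$, each of degree at most $2d$. Then $L(p)=L(p')$, and $p=p'$ on $X$. For linear forms we write $u\simeq w$ if $u-w$ is a relation. In that case $u$ may be replaced by $w$ in any polynomial of degree at most $2d$.

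\begin{lemma}\label{L:relation}
Let $Y$ be a list of independent linear forms. Let $\rho\in\R[Y]$ vanish on $X$ and have degree $e$, where $1\le e\le d$. If $\rho q\in\N$ for every monomial $q$ in $Y$ of degree at most $d-e$, then $\rho$ is a relation. In particular, a polynomial of degree at most $d$ in the variables of an edge is a relation if it vanishes on $X$.
\end{lemma}

\begin{proof}
We show by downward induction on $j$ that $\rho qr\in\N$ whenever $q\in\R[Y]$, $r\in\R[x]$, $\deg q\le j$ and $\deg r\le d-e-j$. The case $j=d-e$ is the hypothesis. Let $j<d-e$. Write $\rho q^2$ as a sum of products $q'q''$ in $\R[Y]$ whose factors have degrees at most $j+1$ and $e+j-1$. Write $r^2$ as a sum of products $r'r''$ whose factors have degrees at most $d-e-j-1$ and $d-e-j+1$. Then $(\rho qr)^2$ is a sum of terms $(\rho q'r')(q''r'')$. The first factor lies in $\N$ by induction, and the second has degree at most $d$. So $\rho qr\in\N$.

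The case $j=0$ shows that $\rho$ is a relation. For the last assertion, let $Y$ be the variables of the edge. Then $(\rho q)^2$ is sparse and vanishes on $X$.
\end{proof}

A \emph{simplex} is a possibly empty family of independent linear forms $\delta_1,\dots,\delta_N$ such that all $\delta_k^2-\delta_k$ and all $\delta_k\delta_l$ with $k\ne l$ are relations. We put $\delta_0=1-\sum_{k\ge1}\delta_k$. These relations reduce a polynomial to one that is affine in the $\delta_k$, without raising its degree. We will use two facts about simplices whose forms are jointly independent.

\begin{enumerate}
\item[(S1)] Suppose that $\delta\delta'$ vanishes on $X$ and $L(\delta\delta')=0$ for every $\delta$ in one simplex and $\delta'$ in another. Then their union is a simplex. Indeed, $(\delta\delta'q)^2\equiv\delta\delta'$ for each monomial $q$ in $\delta,\delta'$ of degree at most $d-2$, so Lemma~\ref{L:relation} applies.
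\item[(S2)] Given at most $d$ simplices, an \emph{atom} is a product $\pi$ with one factor from each, where $\delta_0$ is allowed. The atoms sum to $1$, and $L(\pi)=L(\pi^2)\ge0$. A polynomial $p$ of degree at most $2d$ in the forms satisfies $p\equiv\sum_\pi p_\pi\pi$. Here $p_\pi$ is the value of $p$ when the factors of $\pi$ equal $1$ and the other forms equal $0$.
\end{enumerate}

\begin{lemma}\label{L:extend}
Let $\delta_1,\dots,\delta_N$ be a simplex and let $y$ be a variable that does not occur in it. Suppose that there are numbers $\lambda_k$ such that $\delta_k(y-\lambda_k)$ vanishes on $X$ and $L(\delta_k(y-\lambda_k)^2)=0$, for $1\le k\le N$. Then every polynomial of degree at most $d$ in $y,\delta_1,\dots,\delta_N$ that vanishes on $X$ is a relation.
\end{lemma}

\begin{proof}
Fix $k$ and put $h_j=\delta_k(y-\lambda_k)y^j$ for $0\le j\le d-2$. We have $h_0^2\equiv\delta_k(y-\lambda_k)^2$, and $h_j^2\equiv h_{j-1}\cdot(y-\lambda_k)y^{j+1}$ for $j\ge1$. By induction, every $h_j$ lies in $\N$. Since $(\delta_k^ih_j)^2\equiv h_j^2$ for $i+j\le d-2$, Lemma~\ref{L:relation} shows that $h_0$ is a relation.

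Consequently, every polynomial of degree at most $2d$ in $y,\delta_1,\dots,\delta_N$ reduces to a polynomial in $y$ plus a linear form. The result is sparse. So $L$ annihilates all such polynomials that vanish on $X$, and Lemma~\ref{L:relation} applies again.
\end{proof}

\subsection{Simplices on trees}

A \emph{branch} is a rooted subtree $B$ of $\G$ with the following data. Each vertex $k$ has a \emph{type} $\tau_k\in\{1,2\}$, and vertices adjacent in $B$ have different types. It also has a \emph{label} $\lambda_k$, which lies in $(\frac32,2)$ if $\tau_k=1$ and in $(1,\frac32)$ if $\tau_k=2$. The labels are algebraically independent over $\mathbb{Q}$. We put $\tau_0=\lambda_0=0$.

Let $B_v$ consist of $v$ and its descendants. At a point $x$, the branch is \emph{in state} $k\in B\cup\{0\}$ if, for all $v\in B$,
\[
x_v=\lambda_k\ \text{ when }k\in B_v,\qquad x_v=0\ \text{ otherwise}.
\]
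The independent linear forms
\begin{equation}\label{E:delta}
\delta_v=\frac1{\lambda_v}\Big(x_v-\sum_{v'\text{ child of }v}x_{v'}\Big),\qquad v\in B,
\end{equation}
are the indicators of the nonzero states, and $x_v=\sum_{k\in B_v}\lambda_k\delta_k$. A \emph{cap} is a vertex outside $B$, adjacent to the root, whose variable equals the type of the state at every point of $X$.

\begin{lemma}\label{L:branch}
Suppose that $B$ is in some state at every point of $X$. Then the forms~\eqref{E:delta} are a simplex. If $y$ is the variable of a cap, then $y\simeq\sum_{k\in B}\tau_k\delta_k$.
\end{lemma}

\begin{proof}
We prove that $(\delta_k)_{k\in B_v}$ is a simplex, working from the leaves to the root. Let $v'$ be a child of $v$ and let $k\in B_{v'}$. The polynomial $x_{v'}(x_v-x_{v'})$ vanishes on $X$, so it is a relation. The simplex of $B_{v'}$ gives
\[
0\equiv x_{v'}(x_v-x_{v'})\,\delta_k(x_v-\lambda_k)\equiv\lambda_k\delta_k(x_v-\lambda_k)^2.
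\]
By Lemma~\ref{L:extend}, $\delta_k(x_v-\lambda_k)$ is a relation. If $k$ and $l$ lie in the subtrees of different children, then
\[
(\lambda_l-\lambda_k)\delta_k\delta_l=\delta_l\,\delta_k(x_v-\lambda_k)-\delta_k\,\delta_l(x_v-\lambda_l)\equiv0.
\]
By (S1), the forms indexed by $B_v\setminus\{v\}$ are a simplex. Apply Lemma~\ref{L:extend} to this simplex, which is empty for a leaf, and to $x_v$. It shows that $\delta_v^2-\delta_v$ and $\delta_v\delta_k$ are relations. This completes the induction.

For the cap, consider the polynomial of total degree four
\[
P(t,y)=4\int_0^y(s-1)(s-2)(s-t)\,ds.
\]
For $1<t<2$, the monic quartic $P(t,\cdot)$ has nondegenerate local minima at $1$ and $2$, and $P(t,2)-P(t,1)=(2t-3)/3$. So $\tau_k$ is the unique minimizer of $P(\lambda_k,\cdot)$ for $k\in B$, and
\[
P(\lambda_k,y)-P(\lambda_k,\tau_k)=(y-\tau_k)^2\big((y-\beta_k)^2+\alpha_k\big)
\]
for some $\beta_k$ and some $\alpha_k>0$. The same identity holds for $k=0$ with $\beta_0=2$ and $\alpha_0=0$. Put
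\[
g=\sum_{k\in B\cup\{0\}}\delta_k(y-\tau_k)(y-\beta_k).
\]
This polynomial has degree two, because the $\delta_k$ sum to one. If $o$ is the root, reduction by the simplex relations gives
\[
P(x_o,y)-\sum_{k\in B}P(\lambda_k,\tau_k)\delta_k\ \equiv\ g^2+\sum_{k\in B}\alpha_k\big(\delta_k(y-\tau_k)\big)^2,
\]
since both sides have degree at most four and agree, for every $y$, in every state. The left side is sparse and vanishes on $X$. Hence $L(\delta_k(y-\tau_k)^2)=0$ for all $k\in B$. By Lemma~\ref{L:extend}, $y-\sum_k\tau_k\delta_k$ is a relation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(i)]
Let $B$ span a largest component. Let $X$ consist of its $c+1$ states, with all other coordinates zero. The affine polynomial $\delta_0$ isolates the origin, and $L(\delta_0)\ge0$ for all admissible $L$ by Lemma~\ref{L:branch} and (S2). Lemma~\ref{L:interp} gives a polynomial $h$ with at most $\kappa_d(\E)$ terms that isolates the origin. Scale it so that $h(0)=1$, and let $F$ be the field generated by its coefficients. Then $F$ has transcendence degree at most $\kappa_d(\E)-1$.

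In state $k\in B$ every coordinate is $0$ or $\lambda_k$. The vanishing of $h$ there is a polynomial equation for $\lambda_k$ over $F$ with constant term one. So all $c$ labels are algebraic over $F$, and $c\le\kappa_d(\E)-1$.
\end{proof}

\section{Extension to products of simplices}\label{S:product}

To reach the order $n^d$ we place $d$ independent simplices on a single tree. The sum of their types is carried along a path, so that a polynomial on one edge can isolate the origin. Running sums of this kind are familiar from encodings of subset sum on a path~\cite{CP}. Here we must also show that $L$ respects the encoding in degree $2d$, and that no polynomial of degree $d$ with few terms isolates the origin.

\subsection{The point configuration}

A \emph{frame} is a subtree of $\G$ built around a path called the \emph{spine}. The spine runs from the cap of a \emph{first branch} to the cap of a \emph{last branch}. We denote the variables of its last edge by $z$ and $z'$, with $z'$ at the end. The other edges are divided into consecutive \emph{segments}, numbered $r=2,\dots,d-1$. For $d=2$ the spine is a single edge.

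Each segment is a sequence of \emph{steps} followed by one \emph{closing edge}. There are two kinds of step.
\begin{itemize}
\item A \emph{short step} is one edge. It has one state $k$, with a type $\tau_k\in\{1,2\}$.
\item A \emph{long step} consists of two edges, whose common vertex is adjacent to the cap of a further branch. Its states are the nonzero states of that branch.
\end{itemize}
The spine, the branches and the caps of the long steps are pairwise disjoint.

Let $S_1$ and $S_d$ be the sets of states of the first and last branches, including $0$. For $2\le r\le d-1$, let $S_r$ consist of $0$ and the states of all steps in segment $r$. For $i=(i_1,\dots,i_d)\in S_1\times\dots\times S_d$, put
\[
\sigma_r=\tau_{i_r},\qquad a_r=\sigma_1+\dots+\sigma_r,
\]
and define a point $x(i)$ as follows. A branch is in state $i_r$ if its states belong to $S_r$ and include $i_r$. Otherwise it is in state $0$. Each cap has the type of its branch's state, and coordinates outside the frame are zero.

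It remains to specify the spine. Fix $K=9n$ and $M=9nK$. In segment $r$, let $s_0$ be the first variable, $s_j$ the variable after step $j$, and $y_j$ the middle variable of step $j$ if that step is long. Let $w_j=\sigma_r$ if $i_r$ is a state of step $j$, and $w_j=0$ otherwise. We set
\begin{equation}\label{E:spine}
s_0=a_{r-1},\qquad s_j=s_{j-1}+Kw_j,\qquad y_j=s_{j-1}+Mw_j.
\end{equation}
The closing edge leads from the value $a_{r-1}+K\sigma_r$ to the value $a_r$. In particular, $z=a_{d-1}$ and $z'=\sigma_d$. Let $X$ be the set of all points $x(i)$.

Each nonzero state $k$ has a linear indicator $\delta_k$ on $X$. It is given by~\eqref{E:delta} in a branch, and by $(s_j-s_{j-1})/(K\tau_k)$ for a short step. These forms are independent, so there are at most $n$ of them. From now on $\sigma_r$, $a_r$ and $w_j$ denote the corresponding linear forms, each a sum of terms $\tau_k\delta_k$.

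\subsection{Relations along the spine}

The next lemma transfers a value in $\{0,1,2\}$ to an edge in the presence of a smaller offset $a$.

\begin{lemma}\label{L:copy}
Let $d\ge3$, and let $a$, $w$ and $u$ be linear forms such that:
\begin{itemize}
\item $a\simeq\sum_i\theta_i\epsilon_i$, where the $\epsilon_i$ are linear forms and each $\epsilon_i^2-\epsilon_i$ is a relation;
\item $w\simeq\sum_k\tau_k\delta_k$ for a simplex $(\delta_k)$ and numbers $\tau_k\in\{1,2\}$;
\item $u$ involves only the variables of one edge, and $u=w$ on $X$.
\end{itemize}
If $L\big((a+C(u-w))^2-a^2\big)=0$ for some $C$ with $|C|>4\sum_i|\theta_i|$, then $u\simeq w$.
\end{lemma}

\begin{proof}
The cubic $u(u-1)(u-2)$ is a relation by Lemma~\ref{L:relation}, and $w(w-1)(w-2)$ is one by the simplex relations. Put $\eta=u-w$. The polynomial $\eta^5-5\eta^3+4\eta$ vanishes for $(u,w)\in\{0,1,2\}^2$. Division by the two cubics therefore shows that it is a relation.

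Let $\gamma_j=L(\eta^{2j})$. Then $\gamma_3=5\gamma_2-4\gamma_1$ and $\gamma_2^2\le\gamma_1\gamma_3$, so $\gamma_1\le\gamma_2\le4\gamma_1$. For $g=\eta(5-\eta^2)/4$ we have
\[
\epsilon_i\eta\equiv\epsilon_i\eta^2g,\qquad L(g^2)=\frac{21\gamma_1-5\gamma_2}{16}\le\gamma_1.
\]
Also $L(\epsilon_i^2\eta^4)\le\gamma_2$, because $\epsilon_i^2\eta^4+(1-\epsilon_i)^2\eta^4\equiv\eta^4$. The Cauchy--Schwarz inequality gives $|L(\epsilon_i\eta)|\le\sqrt{\gamma_2\gamma_1}\le2\gamma_1$. By the hypothesis,
\[
|C|\gamma_1=2|L(a\eta)|\le4\gamma_1\sum_i|\theta_i|.
\]
Thus $\gamma_1=\gamma_2=0$, and the quintic relation gives $\gamma_j=0$ for all $1\le j\le d$. If $\eta\neq0$, Lemma~\ref{L:relation} with $Y=(\eta)$ finishes the proof.
\end{proof}

\begin{proposition}\label{P:frame}
Let $X$ be the configuration of a frame and let $L$ be admissible. For each $r$, the forms $\delta_k$ with $k\in S_r\setminus\{0\}$ are a simplex. Moreover, $z\simeq a_{d-1}$ and $z'\simeq\sigma_d$.
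\end{proposition}

\begin{proof}
Lemma~\ref{L:branch} covers all branches and caps, which settles $d=2$. Let $d\ge3$. We proceed along the spine, and assume at segment $r$ that $S_1,\dots,S_{r-1}$ give simplices and that $s_0\simeq a_{r-1}$. We show by induction on $j$ that the states of steps $1,\dots,j$ give a simplex, and that
\begin{equation}\label{E:induct}
s_j\simeq a_{r-1}+K(w_1+\dots+w_j).
\end{equation}
The coefficients of the $\delta_k$ sum to at most $2n<K/4$ in $a_{r-1}$, and to at most $2nK<M/4$ on the right side of~\eqref{E:induct}.

For a short step, put $u=(s_j-s_{j-1})/K$. Then $u=w_j$ by definition, and~\eqref{E:induct} follows. The single form of this step is a simplex by Lemma~\ref{L:relation}.

For a long step, let $t\simeq w_j$ be the variable of the cap, and put
\[
u=\frac{y_j-s_{j-1}}{M},\qquad u'=\frac{y_j-s_j}{M-K}.
\]
The polynomials $(y_j-Mt)^2-s_{j-1}^2$ and $(y_j-Mu')^2-s_{j-1}^2$ are sparse and vanish on $X$. Since $y_j-Mt=s_{j-1}+M(u-t)$, Lemma~\ref{L:copy} gives $u\simeq w_j$. Then $y_j-Mu'\simeq s_{j-1}-M(u'-w_j)$, and the same lemma gives $u'\simeq w_j$. Hence $s_j\simeq s_{j-1}+Kw_j$, which proves~\eqref{E:induct}.

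In both cases we must merge the simplex of step $j$ with that of the earlier steps. Let $\varphi(s)=s(s-1)\cdots(s-2r+2)$. The polynomial $u\,\varphi(s_{j-1})$ has degree $2r$ and involves only one edge. It vanishes on $X$, because $u\ne0$ there implies $s_{j-1}=a_{r-1}\in\{0,\dots,2r-2\}$. Apply (S2) to the simplices of $S_1,\dots,S_{r-1}$, of the earlier steps, and of step $j$. There are $r+1\le d$ of them, and we obtain
\[
0=L\big(u\,\varphi(s_{j-1})\big)=\sum_{\pi,k,l}\tau_l\,\varphi(a_\pi+K\tau_k)\,L(\pi\delta_k\delta_l).
\]
Here $\pi$ runs over the atoms of the first $r-1$ simplices, and $a_\pi$ is the corresponding value of $a_{r-1}$. The indices $k$ and $l$ run over the states of the earlier steps and of step $j$; the terms with $k=0$ or $l=0$ have coefficient zero. The remaining coefficients are positive because $K>2r-2$. So every $L(\pi\delta_k\delta_l)$ in the sum vanishes. Summing over $\pi$ gives $L(\delta_k\delta_l)=0$, and (S1) completes the induction on $j$.

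Finally, let $s\simeq s_0+K\sigma_r$ and $s'$ be the first and second variables of the closing edge, and put $u=(s-s')/(K-1)$. On $X$ we have $u=\sigma_r$, so the sparse polynomial $(s-Ku)^2-s_0^2$ vanishes there. Since $s-Ku\simeq s_0-K(u-\sigma_r)$, Lemma~\ref{L:copy} gives $u\simeq\sigma_r$. Hence $s'\simeq a_r$, as required.
\end{proof}

\subsection{Counting monomials}

Define numbers $N_1,\dots,N_d$ for a frame as follows. A branch with $b$ vertices whose states belong to $S_r$ contributes $\lfloor(b-1)/2\rfloor$ to $N_r$. A vertex between two consecutive short steps of different types in segment $r$ contributes $1$ to $N_r$.

\begin{proposition}\label{P:count}
If $\G$ contains a frame, then $\kappa_d(\E)\ge N_1\cdots N_d$.
\end{proposition}

\begin{proof}
The sparse polynomial
\[
f=(z'-1)(z'-2)\prod_{j=1}^{2d-2}(z-j)
\]
isolates the origin. By Proposition~\ref{P:frame} and (S2), it reduces to $f(0)$ times a single atom of the $d$ simplices. So $L(f)\ge0$ for all admissible $L$. By Lemma~\ref{L:interp}, it suffices to show that any $h$ of degree at most $d$ that isolates the origin has at least $N_1\cdots N_d$ terms.

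Every coordinate on $X$ has the form $x_v(i)=\sum_rx_v^{(r)}(i_r)$, with $x_v^{(r)}(0)=0$. A \emph{probe} on $S_r$ is a function $\mu:S_r\to\R$ with $\sum_k\mu(k)=0$ and $\mu(0)\ne0$. It \emph{detects} the vertex $v$ if $\sum_k\mu(k)x_v^{(r)}(k)\ne0$. We construct $N_r$ probes on each $S_r$, so that no vertex is detected by two probes of the whole collection. Write $\mathbf 1_k$ for the indicator function of $k\in S_r$.

For consecutive short steps with states $k$ and $l$ of types $1$ and $2$, in either order, take $\mu=2\cdot\mathbf 1_k-\mathbf 1_l-\mathbf 1_0$. By~\eqref{E:spine}, it detects only the vertex between the steps.

In a branch, let $v$ be a vertex with parent $p$, and put
\[
\nu_v=\frac{\mathbf 1_v}{\lambda_v}-\frac{\mathbf 1_p}{\lambda_p},\qquad
\alpha_v=\frac1{\lambda_v}-\frac1{\lambda_p},\qquad
\beta_v=\frac{\tau_v}{\lambda_v}-\frac{\tau_p}{\lambda_p}.
\]
Then $\nu_v$ annihilates every coordinate of the branch except $x_v$. Its total mass is $\alpha_v$, and its value on the type function is $\beta_v$. Since $\tau_v\ne\tau_p$, the ratio $\beta_v/\alpha_v$ is a nonconstant rational function of $\lambda_v/\lambda_p$. By algebraic independence, these ratios are different for different $v$. Choose $\lfloor(b-1)/2\rfloor$ disjoint pairs $\{v,v'\}$ of non-root vertices. For each pair,
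\[
\mu=\beta_{v'}\nu_v-\beta_v\nu_{v'}-(\beta_{v'}\alpha_v-\beta_v\alpha_{v'})\mathbf 1_0
\]
is a probe that annihilates the type function. On the states of this branch, the $r$th component of every coordinate outside the branch is a multiple of the type function. So $\mu$ detects no vertex other than $v$ and $v'$.

Now choose one probe $\mu_r$ on each $S_r$. The functional
\[
q\mapsto\sum_i\mu_1(i_1)\cdots\mu_d(i_d)\,q(x(i))
\]
takes the nonzero value $h(0)\prod_r\mu_r(0)$ at $h$. It is therefore nonzero on some monomial of $h$. Expand this monomial into products of the functions $x_v^{(r)}$. A product that omits an index $r$ is annihilated, because $\mu_r$ has total mass zero. As the degree is at most $d$, the monomial must be $x_{v_1}\cdots x_{v_d}$ with $v_r$ detected by $\mu_r$. It thus determines the chosen probes. The $N_1\cdots N_d$ choices give distinct monomials of $h$.
\end{proof}

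\subsection{Frames in paths and trees}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)]
Let $N=\lfloor(\ell-2d)/(d+2)\rfloor$. Take paths with $2N+1$ vertices, rooted at an end, as the first and last branches. Give each segment $N+1$ short steps of alternating types. The frame is a path with
\[
2(2N+1)+(d-2)(N+2)+2=(d+2)N+2d\le\ell
\]
vertices, and $N_r=N$ for all $r$. Apply Proposition~\ref{P:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(iii)]
Put $D=2\Delta\ge4$. We may assume $\ell\ge D^{4d}$, since the bound is trivial otherwise. Root the tree at a vertex $v_0$, and let $v_{i+1}$ be a child of $v_i$ with the largest subtree. Let $n_i$ be the size of the subtree at $v_i$. Then $n_{i+1}\ge(n_i-1)/\Delta\ge n_i/D$ whenever $n_i\ge2$. All the sizes $n_i$ used below will be at least $\ell/D^{4d-4}\ge D^4$.

Start the spine at the first $v_i$ with $n_i\le\ell/2$. Then $n_i\ge\ell/(2D)\ge\ell/D^2$. The vertices outside its subtree, of which there are at least $\ell/2$, form the first branch, rooted at $v_{i-1}$.

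Suppose that a segment is to start at $v_i$. Let $j$ be the first index with $n_j\le n_{i+1}/2$. The steps will cover $v_i,\dots,v_j$, and the closing edge is $v_jv_{j+1}$. Note that
\[
n_{j+1}\ge n_i/(2D^3)\ge n_i/D^4.
\]
For $i<t<j$, consider the grandchildren of $v_t$ that are not children of $v_{t+1}$. Let $b_t$ be the largest size of a subtree rooted at one of them, with $b_t=0$ if there are none. Then $n_t-n_{t+1}\le\Delta^2(1+b_t)$, so
\[
\sum_{i<t<j}(1+b_t)\ge\frac{n_{i+1}}{2\Delta^2}.
\]
Choose a parity class of indices $t$ that carries at least half of this sum, and treat the two spine edges at each chosen $v_t$ as follows. If $b_t\ge3$, they form a long step, whose branch is that largest subtree and whose cap is the parent of its root. If $b_t\le2$, they form two short steps of different types. In both cases the contribution to $N_r$ is at least $(1+b_t)/5$. The remaining edges between $v_i$ and $v_j$ become short steps. Thus
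\[
N_r\ge\frac{n_{i+1}}{20\Delta^2}\ge\frac{n_i}{D^5}.
\]

By induction, segment $r$ starts at a vertex whose subtree has size at least $\ell/D^{4r-6}$. So $N_r\ge\ell/D^{4d}$ for $2\le r\le d-1$. After all segments we are at a vertex $v_i$ with $n_i\ge\ell/D^{4d-6}$. End the spine at $v_{i+1}$, and take the subtree at $v_{i+2}$ as the last branch. The first and last branches each have at least $\ell/D^{4d-4}$ vertices, so $N_1,N_d\ge\ell/D^{4d}$. Proposition~\ref{P:count} proves (iii). Applying (iii) to a spanning tree of a largest component gives the last assertion of the theorem.
\end{proof}

\section{Conclusion}\label{S:end}

We have shown that the conservatism of SSOS optimization is shared by every certificate built from small semidefinite blocks. For fixed degree $2d\ge4$ and connected graphs of bounded vertex degree, capturing all sparse SOS polynomials requires blocks whose order is within a constant factor of that of the dense Gram matrix. This contrasts with quadratic polynomials on chordal graphs, for which clique blocks are exact.

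Two questions are left open. For graphs of large vertex degree, such as stars, our bounds only place the block order between $n+1$ and $\binom{n+d}{d}$. Also, our results concern exact containment of $\SOS(\E)$, and do not say how closely small blocks can approximate it.

\begin{thebibliography}{99}
\small
\bibitem{PP} A. Papachristodoulou and S. Prajna, ``On the construction of Lyapunov functions using the sum of squares decomposition,'' \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{Parrilo} P. A. Parrilo, ``Semidefinite programming relaxations for semialgebraic problems,'' \emph{Math. Program.}, vol. 96, 2003.
\bibitem{Lasserre} J. B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM J. Optim.}, vol. 11, 2001.
\bibitem{AM} A. A. Ahmadi and A. Majumdar, ``DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 3, 2019.
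\bibitem{Waki} H. Waki, S. Kim, M. Kojima, and M. Muramatsu, ``Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity,'' \emph{SIAM J. Optim.}, vol. 17, 2006.
\bibitem{ZFP} Y. Zheng, G. Fantuzzi, and A. Papachristodoulou, ``Sparse sum-of-squares (SOS) optimization: A bridge between DSOS/SDSOS and SOS optimization for sparse polynomials,'' arXiv:1807.05463.
\bibitem{ND} J. Nie and J. Demmel, ``Sparse SOS relaxations for minimizing functions that are summations of small polynomials,'' arXiv:math/0606476.
\bibitem{Survey} Y. Zheng, G. Fantuzzi, and A. Papachristodoulou, ``Chordal and factor-width decompositions for scalable semidefinite and polynomial optimization,'' arXiv:2107.02379.
\bibitem{ZF} Y. Zheng and G. Fantuzzi, ``Sum-of-squares chordal decomposition of polynomial matrix inequalities,'' arXiv:2007.11410.
\bibitem{MML} N. H. A. Mai, V. Magron, and J. B. Lasserre, ``A sparse version of Reznick's Positivstellensatz,'' arXiv:2002.05101.
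\bibitem{NQTZ} J. Nie, Z. Qu, X. Tang, and L. Zhang, ``A characterization for tightness of the sparse Moment-SOS hierarchy,'' arXiv:2406.06882.
\bibitem{GKS} J. Gouveia, A. Kova\v{c}ec, and M. Saee, ``On sums of squares of $k$-nomials,'' arXiv:1912.01371.
\bibitem{GR} C. Goel and B. Reznick, ``Sums of squares of $k$-term forms,'' arXiv:2403.08697.
\bibitem{Fawzi} H. Fawzi, ``On representing the positive semidefinite cone using the second-order cone,'' arXiv:1610.04901.
\bibitem{Averkov} G. Averkov, ``Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization,'' arXiv:1806.08656.
\bibitem{Saunderson} J. Saunderson, ``Limitations on the expressive power of convex cones without long chains of faces,'' arXiv:1902.06401.
\bibitem{LN} M. Lauria and J. Nordstr\"om, ``Tight size-degree bounds for sums-of-squares proofs,'' arXiv:1504.01656.
\bibitem{Hurwitz} A. Hurwitz, ``\"Uber den Vergleich des arithmetischen und des geometrischen Mittels,'' \emph{J. Reine Angew. Math.}, vol. 108, 1891.
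\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas, ``Lifts of convex sets and cone factorizations,'' \emph{Math. Oper. Res.}, vol. 38, 2013.
\bibitem{FawziSep} H. Fawzi, ``The set of separable states has no finite semidefinite representation except in dimension $3\times2$,'' \emph{Commun. Math. Phys.}, vol. 386, 2021.
\bibitem{ScheidererSOC} C. Scheiderer, ``Second-order cone representation for convex sets in the plane,'' arXiv:2004.04196.
\bibitem{Scheiderer} C. Scheiderer, ``Spectrahedral shadows,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 2, 2018.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CP} D. Cifuentes and P. A. Parrilo, ``Exploiting chordal structure in polynomial ideals: a Gr\"obner bases approach,'' \emph{SIAM J. Discrete Math.}, vol. 30, 2016.
\end{thebibliography}

\end{document}
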